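# Multimodal Sparse Bayesian Dictionary Learning Converges Geometrically to the True Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the convergence of multimodal sparse Bayesian dictionary learning (MSBDL). Fedorov and Rao state that MSBDL approaches a set of stationary points if every inner loop maximizes the evidence globally. For data that follow the sparse signal model, we identify the limit and give a rate. From a suitable start, MSBDL with finite inner loops and any annealing factor converges geometrically to the generating dictionaries and codes, and it is stable under noise. All constants are polynomial in the problem size and a condition number. For generic data with redundant supports and a small initial noise parameter, every point whose evidence is within a fixed factor of the maximum is a suitable start. The local guarantee already applies at the smallest sample size at which generic dictionaries can be determined.

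## I. Introduction

When several sensors observe one source, their measurements can often be described by different dictionaries whose codes share a support. Let $Y_j\in\mathbb R^{N_j\times L}$ hold the $L$ data points of modality $j\in[J]=\{1,\dots,J\}$. The task is to find $D_j\in\mathbb R^{N_j\times M}$ and jointly sparse $X_j$ with $Y_j\approx D_jX_j$. Columns are written in lowercase with a superscript index, as in $y_j^i$, and $D_S$ denotes the columns of $D$ indexed by $S$.

The MSBDL algorithm of Fedorov and Rao [1] alternates expectation-maximization (EM) with a rule that lowers the noise parameters $\sigma_j$. Their guarantee for the complete algorithm, [1, Theorem 6], has four limitations:

- **D1** It gives convergence to a set of stationary points, which need not be related to the generating dictionaries.
- **D2** It gives no rate.
- **D3** It assumes that every inner loop returns a global maximizer of a nonconvex likelihood.
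- **D4** It assumes that the annealing factor is arbitrarily close to 1 and that every dictionary contains an identity block.

We review later work with D1–D4 in mind. The closest is by Joseph and Murthy [2], who analyze a unimodal algorithm with unit-norm atoms. Their convergence theory concerns stationary points at a fixed noise level, so D1 and D2 remain. Recent analyses of sparse Bayesian learning give stationarity guarantees and some rates, but keep the dictionary fixed [3]–[5].

Geometric convergence to the true dictionary is known for other algorithms, under incoherence and random-code assumptions [6], [7]. Those results allow a larger initial error than ours, and they do not cover evidence maximization. Garfinkle and Hillar [8] prove stability of sparse factorizations using a sample size that involves $\binom Ms$, where $s$ is the sparsity.

### A. Contributions

We address D1–D4 for data generated by the sparse model.

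1. MSBDL converges geometrically to the true dictionaries and codes from an explicit neighborhood. No global maximization is used, and the constants are polynomial (Theorem 1).
2. For generic data with redundant supports and small $\sigma_j$, that neighborhood contains all near-maximizers of the evidence. Exact maximization at every iteration is thereby replaced by approximate maximization at a single iteration (Theorem 2).
3. The local guarantee applies at the minimum possible sample size, and both guarantees apply to $O(M\log M)$ random samples (Section V).

### B. On the Origin of the Methods

Wipf and Rao [9] showed that the evidence favors sparse representations as $\sigma\to0$. Shrinking a smoothing parameter to obtain a linear rate is familiar from reweighted least squares [10]. The rigidity view of dictionary learning, and the count $L(N-s)\ge M(N-1)$, are due to Sitharam, Tarifi and Wang [11]. Our use of redundancy and of generic tangent spaces follows global rigidity theory [12], [13].

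## II. Signal Model

Fix $1\le s<\min(M,N_1,\dots,N_J)$ and supports $S_1,\dots,S_L\subset[M]$ of size $s$. Let
$$Y_j=D_j^*X_j^*+V_j,$$
where $D_j^*$ has unit columns and $x_j^{*i}$ vanishes outside $S_i$. Define
$$\gamma^{*i}[m]=J^{-1}\sum_jx_j^{*i}[m]^2,\qquad \theta^*=(\{D_j^*\},\{\gamma^{*i}\}).$$
Let $\mathcal U_j^i$ be the span of the columns of $D_j^*$ indexed by $S_i$. Let the columns of $O_j^i$ be an orthonormal basis of its orthogonal complement.

**Assumption 1.** There is $\kappa\ge1$ such that, for all $i$ and $j$:

- (a) $\kappa^{-1}\le\gamma^{*i}[m]\le\kappa$ for $m\in S_i$.
- (b) For $m\notin S_i$, the columns of $D_j^*$ indexed by $S_i\cup\{m\}$ have least singular value at least $\kappa^{-1}$.
- (c) $\sum_{l\in[L]}\|(O_j^l)^TEx_j^{*l}\|^2\ge\kappa^{-2}\|E\|_F^2$ for every matrix $E$ whose columns satisfy $e^m\perp d_j^{*m}$.

Part (c) says that, to first order, moving the atoms cannot be compensated by changing the coefficients. Incoherence is not assumed.

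## III. Complete Algorithm

### A. Inference Procedure

Let $\theta=(\{D_j\},\{\gamma^i\})$ with $\gamma^i\ge0$, let $\Gamma^i=\operatorname{diag}(\gamma^i)$, and let $C_j^i=\sigma_j^2I+D_j\Gamma^iD_j^T$. Up to a constant, $-2$ times the log-evidence is
$$f(\theta,\sigma)=\sum_{i,j}\left[\log\det C_j^i+(y_j^i)^T(C_j^i)^{-1}y_j^i\right].$$
The posterior of $x_j^i$ is Gaussian, with mean and covariance
$$\mu_j^i=\Gamma^iD_j^T(C_j^i)^{-1}y_j^i,\qquad \Sigma_j^i=\Gamma^i-\Gamma^iD_j^T(C_j^i)^{-1}D_j\Gamma^i.$$
Write $\langle\cdot\rangle$ for posterior expectation, $U_j=[\mu_j^1\cdots\mu_j^L]$, and $H_j=U_jU_j^T+\sum_i\Sigma_j^i$. An *EM step* computes
$$\gamma^i[m]\leftarrow J^{-1}\sum_j\langle x_j^i[m]^2\rangle,\qquad D_j\leftarrow Y_jU_j^TH_j^{-1},\tag{1}$$
and then normalizes the columns of each $D_j$, as in [1].

### B. Annealing

Fix $\alpha\in(0,1)$ and floors $\sigma_j^\infty\ge0$. The $t$-th inner loop applies EM steps to $\theta^{t-1}$ at noise level $\sigma^{t-1}$ and returns $\theta^t$. Each modality then proposes the value $\max(\sigma_j^\infty,\alpha\sigma_j^{t-1})$ for $\sigma_j^t$.

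Two acceptance tests appear in [1]: that the proposal lowers $f$, or that $\partial f/\partial\sigma_j>0$. Our results hold for both. We update all dictionaries at every step and omit the dictionary cleaning heuristic.

## IV. Analysis

We first describe the neighborhood from which MSBDL converges, and then show that a large evidence places a point in it. Proofs are given in the Supplementary Material.

Call $\theta$ *aligned* if its atoms have unit norm and $(d_j^m)^Td_j^{*m}\ge0$ for all $j,m$. Errors are measured in units of the current noise parameter:
$$E_j=\frac{D_j-D_j^*}{\sigma_j},\qquad r_j^i=(O_j^i)^TE_jx_j^{*i},\qquad B_j^i=\sum_{m\notin S_i}\frac{\gamma^i[m]}{\sigma_j^2}(O_j^i)^Td_j^{*m}(d_j^{*m})^TO_j^i.$$
With $\psi(z)=z-1-\log z$, define
$$h(\theta,\sigma)=J\sum_i\sum_{m\in S_i}\psi\!\left(\frac{\gamma^{*i}[m]}{\gamma^i[m]}\right)+\sum_{i,j}\left[\log\det(I+B_j^i)+(r_j^i)^T(I+B_j^i)^{-1}r_j^i\right].\tag{2}$$
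Every term is nonnegative, and $h(\theta^*,\sigma)=0$.

**Theorem 1.** There is an absolute constant $c$ with the following property. Let Assumption 1 hold, let $\Delta\ge1$, and set
$$\rho=\kappa e^{\Delta}JLM\max_jN_j/\alpha.$$
Suppose that $\theta^0$ is aligned, that $h(\theta^0,\sigma^0)\le\Delta$, and that for all $j$,
$$0<\sigma_j^0\le\rho^{-c},\qquad \rho^c\|V_j\|_F\le\sigma_j^\infty\le\sigma_j^0.$$
Let every inner loop take at least $\rho^c$ EM steps. Then all steps are well defined, and for every $t\ge1$,
$$\sigma_j^t=\max(\sigma_j^\infty,\alpha^t\sigma_j^0),$$
$$\|D_j^t-D_j^*\|_F+\|U_j^t-X_j^*\|_F\le\rho^c\sigma_j^t,\qquad \|\gamma^{i,t}-\gamma^{*i}\|_\infty\le\rho^c\max_j\sigma_j^t.$$
Here $U_j^t$ is evaluated at $(\theta^t,\sigma^t)$.

For noiseless data and zero floors, the whole sequence converges to $\theta^*$. Accuracy $\varepsilon$ is reached with $\lceil\rho^c\rceil\,\lceil\log(1/\varepsilon)/\log(1/\alpha)\rceil$ EM steps. With noise, the final error of each dictionary is controlled by its own floor, so a noisier modality does not limit the accuracy of a cleaner one.

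The starting condition follows from ordinary error bounds.

**Corollary 1.** Take $\Delta=1$, $\sigma_j^0=\rho^{-c}$ and $\delta=\rho^{-2c}$. Suppose that $D_j^0$ has unit columns and that $\|D_j^0-D_j^*\|_F\le\delta$ and $\|X_j^0-X_j^*\|_F\le\delta$. Put $\gamma^{i,0}[m]=\delta^2+J^{-1}\sum_jX_j^0[m,i]^2$. Then $\theta^0$ satisfies the conditions of Theorem 1.

The geometric rate depends on annealing. For unit atoms and $\gamma^i[m]>0$, we have $\Sigma_j^i[m,m]\ge(\gamma^i[m]^{-1}+\sigma_j^{-2})^{-1}$. Each EM step therefore increases $1/\gamma^i[m]$ by at most $\max_j\sigma_j^{-2}$. At fixed $\sigma$, a positive variance is still of order at least $1/n$ after $n$ steps.

We turn to the global picture. For one modality of dimension $N$, let $\mathcal P_N$ be the manifold of pairs $(D,X)$ in which $D$ has unit columns and $x^i$ vanishes outside $S_i$. Its dimension is $M(N-1)+Ls$.

Call the supports *rigid in dimension $N$* if $\Phi(D,X)=DX$ is an immersion at some point of $\mathcal P_N$. By analyticity, it is then an immersion almost everywhere. When the $D_{S_i}$ have full column rank, being an immersion is equivalent to Assumption 1(c) for some $\kappa$. Call the supports *redundantly rigid* if they remain rigid after any one is deleted.

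A *relabeling* is a common permutation of the atoms and variances, together with sign changes of atoms. It preserves $f$ and commutes with the algorithm.

**Theorem 2.** For every $j$, let $2s\le\min(M,N_j)$ and let the supports be redundantly rigid in dimension $N_j$. For almost every $\{(D_j^*,X_j^*)\}$, Assumption 1 holds for some $\kappa$, and the following is true. For all $A\ge0$ and $\varepsilon>0$ there is $\eta>0$ such that, if $0<\sigma_j\le\eta$ and $\|V_j\|_F\le\eta\sigma_j$ for all $j$, then every $\theta$ with unit atoms and
$$f(\theta,\sigma)\le f(\theta^*,\sigma)+A$$
has an aligned relabeling with $h(\theta,\sigma)\le A+\varepsilon$.

In Theorem 2, $\theta$ is not assumed to be sparse, well conditioned or close to $\theta^*$. Combining the two theorems gives the counterpart of [1, Theorem 6].

**Corollary 2.** In the setting of Theorem 2, let $V_j=0$ and $\sigma_j^\infty=0$. For every $\alpha\in(0,1)$ and $A\ge0$ there are $\bar\sigma>0$ and $T$ with the following property. Suppose that $\max_j\sigma_j^0\le\bar\sigma$, that $\theta^0$ has unit atoms, and that
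$$f(\theta^0,\sigma^0)\le\inf_\theta f(\theta,\sigma^0)+A,$$
where the infimum is over $\theta$ with unit atoms. Then MSBDL with at least $T$ steps per inner loop converges to a relabeling of $\theta^*$, with error $O(\alpha^t)$.

## V. Results for Specific Data Models

### A. Minimum Sample Size

**Proposition 1.** Let $N=\min_jN_j\le M$ and
$$L_0=\left\lceil\frac{M(N-1)}{N-s}\right\rceil.$$
There is a list of $L_0$ supports such that Assumption 1 holds, for almost all coefficients and some $\kappa$, whenever any $N$ columns of each $D_j^*$ are independent. With fewer than $L_0$ supports, almost every instance shares its noiseless data with a continuum of other dictionaries.

Theorem 1 therefore applies at the optimal sample size. Listing each of these supports twice gives a redundantly rigid list, so for $N\ge2s$ Theorem 2 applies with $2L_0\le4M$ samples.

### B. Random Data

**Proposition 2.** Let $2s\le\min(M,N_j)$ for all $j$, and draw the supports independently and uniformly.

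1. They are redundantly rigid in every dimension $N_j$ with probability at least $1-2M^2e^{-\lfloor L/2\rfloor/(2M)}$.
2. Suppose also that the nonzero coefficients are independent standard Gaussians, and that the Gram matrix of any $2s$ columns of each $D_j^*$ has condition number at most $\beta$. Let $0<\delta<1$ and
$$L\ge192\,\beta M\log(3JM\max_jN_j/\delta).$$
Then Assumption 1 holds with $\kappa=J(3Ls/\delta)^2$, with probability at least $1-\delta$.

Under this random model, the constants of Theorem 1 are polynomial in the problem size and $1/\delta$, for fixed $\alpha$ and $\Delta$.

### C. Discussion

The statement in [1] makes no generative assumption on the data. Ours does, so the two sets of hypotheses are not nested.

Some condition on the start is unavoidable, since atoms that begin identical, with identical variances, remain identical. We do not prove convergence from random starts or from large $\sigma^0$. We also do not analyze annealing below the stated noise floors. The constant $c$ is not optimized, and $\eta$ in Theorem 2 is not explicit.

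## VI. Conclusion

On sparse data, annealed MSBDL recovers the generating dictionaries and codes at a geometric rate from a suitable start. For generic instances with redundant supports, it is enough that the evidence be nearly maximal once, at a small noise level.

## Supplementary Material

### A. The Cost at Small Noise

Let $\mathcal B(K)$ be the set of $\theta$, with atoms not necessarily normalized, such that for all $i,j$,
$$\|E_j\|_F\le K,\qquad K^{-1}\le\gamma^i[m]\le K\ \ (m\in S_i),\qquad \gamma^i[m]\le K\sigma_j^2\ \ (m\notin S_i).$$
For $\lambda\in[\alpha^2,1]^J$, let $f_\lambda$ be $f$ with $\sigma_j^2$ replaced by $\lambda_j\sigma_j^2$. Let $h_\lambda$ be (2) with $I+B_j^i$ replaced by $\lambda_jI+B_j^i$.

**Lemma 1.** There are an absolute constant $c_1$ and a function $f_0(\sigma)$ with the following property. Let Assumption 1 hold, and suppose $K\ge\rho$, $\eta\le K^{-c_1}$, $\sigma_j\le\eta$ and $\|V_j\|_F\le\eta\sigma_j$. Then on $\mathcal B(K)$:

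- $f_\lambda-f_0-h_\lambda$ and its first derivatives in $E_j$, $\log\gamma^i[m]$ and $\lambda_j$ have size at most $K^{c_1}\eta$;
- $(y_j^i)^T(C_j^i)^{-1}y_j^i\le K^{c_1}$.

*Proof.* Fix $(i,j)$ and drop these indices. Put
$$b=\gamma_{S^c}/\sigma^2,\qquad \omega=v/\sigma,\qquad F=[D_S\ \ O],\qquad W=\operatorname{diag}(\sigma I_s,I_{N-s})F^{-1}.$$
Let $C_\lambda=\lambda\sigma^2I+D\Gamma D^T$. Since $WD_S=\sigma[I_s;0]$ and $y=D_Sx_S^*+\sigma(\omega-Ex^*)$,
$$\hat C:=\sigma^{-2}WC_\lambda W^T=\operatorname{diag}(\Gamma_S,0)+W\big(\lambda I+D_{S^c}\operatorname{diag}(b)D_{S^c}^T\big)W^T,$$
$$\hat y:=\sigma^{-1}Wy=[x_S^*;0]+W(\omega-Ex^*).$$
The $(i,j)$ term of $f_\lambda$, less $(N-s)\log\sigma^2$, therefore equals
$$\log\det(F^TF)+\log\det\hat C+\hat y^T\hat C^{-1}\hat y.\tag{3}$$

Regard (3) as a function of the independent variables $(\sigma,\omega,E,\gamma_S,b,\lambda)$, with $D=D^*+\sigma E$. At $\sigma=0$ and $\omega=0$,
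$$W=[0;O^T],\qquad \hat C=\operatorname{diag}(\Gamma_S,\lambda I+B),\qquad \hat y=[x_S^*;-r].$$
At that point $\|F^{-1}\|\le\kappa$ and $\|\hat C^{-1}\|\le K^2$. These bounds at most double while $\sigma$ stays below a fixed negative power of $K$.

Derivatives of (3) of order one or two are built from a bounded number of products and traces of these inverses and of matrices of norm $K^{O(1)}$. They are therefore $K^{O(1)}$, and so is $\hat y^T\hat C^{-1}\hat y$. By the mean value theorem, setting $\sigma=0$ and $\omega=0$ changes (3) and its first derivatives by at most $K^{O(1)}\eta$.

The resulting values sum over $(i,j)$ to $h_\lambda$ plus a constant, because
$$\sum_j\big(\log\gamma+(x_j^*)^2/\gamma\big)=J\big(\psi(\gamma^*/\gamma)+1+\log\gamma^*\big).$$
Finally, a derivative in $\log\gamma[m]$ is a derivative in $\gamma[m]$ or $b[m]$ times a factor of at most $K$. ∎

**Lemma 2.** If $\theta$ is aligned and $h\le\Delta$, then $\theta\in\mathcal B(\rho^2)$.

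*Proof.* Each term of (2) is at most $\Delta$. The inequality $\psi(z)\le\Delta$ gives $e^{-\Delta-1}\le z\le2(\Delta+1)$. With Assumption 1(a), this bounds the variances on $S_i$.

Next, $1+\|B_j^i\|\le e^\Delta$. Assumption 1(b) gives $\|(O_j^i)^Td_j^{*m}\|\ge1/\kappa$ for $m\notin S_i$, so $\gamma^i[m]\le\kappa^2e^\Delta\sigma_j^2$.

We also have $\sum_i\|r_j^i\|^2\le\Delta e^\Delta$. Let $E_j^\perp$ be obtained from $E_j$ by removing from each column its component along $d_j^{*m}$. This leaves $r_j^i$ unchanged, so Assumption 1(c) gives $\|E_j^\perp\|_F^2\le\kappa^2\Delta e^\Delta$. Alignment gives $\|E_j\|_F^2\le2\|E_j^\perp\|_F^2$. ∎

### B. One EM Step

From here through Section C, $P$ denotes a power of $\rho$ with an absolute exponent, which may increase from line to line. We assume $\sigma_j\le\eta$ and $\|V_j\|_F\le\eta\sigma_j$, where $\eta=\rho^{-c}$. The exponents in $P$ do not depend on $c$, which is chosen last.

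**Lemma 3.** Let $\theta$ be aligned with $h(\theta)\le\Delta$. Then $\|U_j-X_j^*\|_F\le P\sigma_j$. The EM step is well defined, and its output $\theta^+$ is aligned and satisfies
$$\|\gamma^{i,+}-\gamma^{*i}\|_\infty\le P\max_j\sigma_j,\qquad h(\theta^+)\le h(\theta)-h(\theta)^2/P+P\eta.\tag{4}$$

*Proof.* By Lemma 2, $\theta\in\mathcal B(\rho^2)$. Let $\theta'$ be the output of (1) before normalization.

*Step 1: the posterior is concentrated.* Drop the indices $i,j$. By Lemma 1,
$$q:=y^TC^{-1}y=\sigma^{-2}\|y-D\mu\|^2+\sum_m\mu[m]^2/\gamma[m]\le P.\tag{5}$$
Coordinates with zero variance stay zero, and they are omitted from such sums. Since $\Sigma\preceq\Gamma$ and $D\Sigma D^T\preceq\sigma^2I$,
$$\langle x[m]^2\rangle\le(1+q)\gamma[m],\qquad \langle\|y-Dx\|^2\rangle\le(q+N)\sigma^2.\tag{6}$$
Each term on the right side of
$$D_S(x_S-x_S^*)=(Dx-y)+(y-Dx^*)-D_{S^c}x_{S^c}$$
thus has second moment at most $P\sigma^2$. The least singular value of $D_S$ is at least $1/(2\kappa)$. Hence $\langle\|x-x^*\|^2\rangle\le P\sigma^2$, which proves the claims about $U_j$ and $\gamma^{i,+}$.

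*Step 2: the update stays in a box.* For unit vectors $u$ and $z$, apply Assumption 1(c) to $(uz^T)^\perp$. This gives
$$\|z^TX_j^*\|^2\ge\kappa^{-2}\sum_mz[m]^2\big(1-(u^Td_j^{*m})^2\big).$$
Averaging $u$ over an orthonormal basis gives $\|z^TX_j^*\|^2\ge1/(2\kappa^2)$. By Step 1, $H_j\succeq U_jU_j^T\succeq I/(4\kappa^2)$.

The matrix $D_j'$ minimizes $\sum_i\langle\|y_j^i-Dx_j^i\|^2\rangle$ over $D$. So (6) yields
$$\operatorname{tr}\big((D_j'-D_j)H_j(D_j'-D_j)^T\big)\le P\sigma_j^2.$$
Thus $\|D_j'-D_j^*\|_F\le P\sigma_j$. Together with (6) and Step 1, this shows $\theta'\in\mathcal B(P)$.

*Step 3: descent.* Take expectations under the posterior at $\theta$. The point $\theta'$ minimizes the EM surrogate
$$Q(\tilde\theta)=\sum_{i,j}\Big\langle\sigma_j^{-2}\|y_j^i-\tilde D_jx_j^i\|^2+\sum_m\big(\log\tilde\gamma^i[m]+x_j^i[m]^2/\tilde\gamma^i[m]\big)\Big\rangle.$$
By Jensen's inequality, $Q-f$ is minimized at $\theta$. In particular, $Q$ and $f$ have the same first derivatives there.

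Consider the curve $\theta_\tau$ defined by
$$E_j(\tau)=(1-\tau)E_j,\qquad \gamma^i[m](\tau)=\begin{cases}\gamma^i[m]^{1-\tau}\gamma^{*i}[m]^\tau,&m\in S_i,\\ e^{-2\tau}\gamma^i[m],&m\notin S_i.\end{cases}$$
Along it, $r$ becomes $(1-\tau)r$ and $B$ becomes $e^{-2\tau}B$. Writing $z=\gamma^{*i}[m]/\gamma^i[m]$,
$$-\frac{dh}{d\tau}\Big|_{0}=J\sum_{i,\,m\in S_i}(z-1)\log z+2\sum_{i,j}\Big[\operatorname{tr}\big(B(I+B)^{-1}\big)+\|(I+B)^{-1}r\|^2\Big].$$
This is at least $h/P$, by the three inequalities
$$\psi(z)\le(z-1)\log z,$$
$$\log\det(I+B)\le(1+\|B\|)\operatorname{tr}\big(B(I+B)^{-1}\big),$$
$$r^T(I+B)^{-1}r\le(1+\|B\|)\,\|(I+B)^{-1}r\|^2.$$

By Lemma 1, the derivative of $Q(\theta_\tau)$ at $0$ is at most $-h/P+P\eta$. By (6), its second derivative on $[0,1]$ is at most $P$. Here the factor $\sigma_j^{-2}$ in $Q$ cancels, because $dD_j/d\tau=-\sigma_jE_j$. Therefore
$$f(\theta')-f(\theta)\le Q(\theta_\tau)-Q(\theta)\le-\tau h/P+P\eta+P\tau^2.$$
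Choose $\tau=h/(2P^2)\le1$, and apply Lemma 1 at $\theta$ and $\theta'$. This gives the second inequality of (4) with $\theta'$ in place of $\theta^+$.

*Step 4: normalization.* Since $\|D_j'-D_j^*\|_F\le P\sigma_j<1$, normalization is well defined and $\theta^+$ is aligned. It replaces $E_j'$ by $(E_j')^\perp$ plus a term of norm at most $P\sigma_j$. So each $r_j^i$ changes by at most $P\eta$, and the variances do not change. Hence $h$ changes by at most $P\eta$. ∎

### C. Proofs of Theorem 1 and Corollary 1

Fix the value $P_1$ of $P$ in (4), and put $h_0=\alpha^4/8$. Choose $c$ so that $P_1\eta\le h_0^2/(8P_1)$. We show by induction that every inner loop starts at an aligned point with $h\le\Delta$.

*Inner loop.* If $h\ge h_0/2$, then (4) shows that a step lowers $h$ by at least $h_0^2/(8P_1)$. If $h<h_0/2$, the next value is at most $h_0$. So $h\le\Delta$ throughout the loop, and $h\le h_0$ from step $\lceil8P_1\Delta/h_0^2\rceil$ onward. This number is at most $\rho^c$ for large $c$.

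*Acceptance.* At the end of the loop, $h\le h_0$ gives $\|B_j^i\|\le1$ and $\sum_i\|r_j^i\|^2\le2h_0$. For $\lambda_j\in[\alpha^2,1]$,
$$\frac{\partial h_\lambda}{\partial\lambda_j}=\sum_i\Big[\operatorname{tr}(\lambda_jI+B_j^i)^{-1}-\|(\lambda_jI+B_j^i)^{-1}r_j^i\|^2\Big]\ge\frac12-\frac{2h_0}{\alpha^4}=\frac14.$$
By Lemma 1, $f$ has positive derivative in the $j$-th noise parameter throughout $[\alpha\sigma_j,\sigma_j]$. Both tests therefore accept every proposed decrease.

*Next level.* Multiplying $\sigma_j^2$ by $\lambda_j$ replaces $(B,r)$ by $(B/\lambda_j,\,r/\sqrt{\lambda_j})$. Each term of (2) grows by a factor of at most $\alpha^{-2}$. The new value of $h$ is thus at most $h_0/\alpha^2\le\Delta$. The floor preserves $\|V_j\|_F\le\eta\sigma_j$, which closes the induction.

The error bounds now follow from Lemmas 2 and 3 and from $\sigma_j^{t-1}\le\sigma_j^t/\alpha$. This proves Theorem 1.

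For Corollary 1, the starting point is aligned because $\delta<1$. Use $\log\det(I+B)\le\operatorname{tr}B$ in (2), together with $\psi(z)\le(z-1)^2$ for $z\ge1/2$. This gives $h\le P\delta^2\rho^{2c}=P\rho^{-2c}$, which is at most $1$ for large $c$. ∎

### D. Proofs of Theorem 2 and Corollary 2

We use the monotonicity and definable choice theorems for semialgebraic sets [14]. We also use the Puiseux theorem with parameters [15], in the following form.

> Let $g(p,\sigma)$ be semialgebraic, defined for $p$ in a nonempty open set and all sufficiently small $\sigma>0$. On a smaller nonempty open set, and for small $\sigma$, either $g\equiv0$ or $g=\sigma^au(p,\sigma^{1/n})$. Here $a\in\mathbb Q$, $n\in\mathbb N$, and $u$ is analytic and nonzero up to $\sigma=0$.

Consequently, at each point of the smaller set,
$$\|\nabla_pg\|=O(|g|)\quad\text{as }\sigma\to0.\tag{7}$$

The next lemma concerns a single modality.

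**Lemma 4.** Let $2s\le\min(M,N)$, and let the supports be redundantly rigid in dimension $N$. For almost every $p=(D^*,X^*)\in\mathcal P_N$ and every $R$, there is $K$ with the following property. Put $Z=D^*X^*$. If $\sigma\le1/K$ and $\theta$ has unit atoms and satisfies
$$\prod_i\det C^i\le R\sigma^{2L(N-s)},\qquad (z^i)^T(C^i)^{-1}z^i\le R\quad(i\in[L]),\tag{8}$$
then a relabeling of $\theta$ lies in $\mathcal B(K)$.

*Proof.* It suffices to treat one integer $R$ at a time. Let $k(p,\sigma,\theta)\in[1,\infty]$ be the least $K$ for which a relabeling of $\theta$ lies in $\mathcal B(K)$.

The set of $p$ for which the lemma fails is semialgebraic. Suppose it has positive measure, so that it contains an open set. Monotonicity and definable choice then give a semialgebraic family $\theta(p,\sigma)$ that satisfies (8) and has $k\to\infty$ as $\sigma\to0$.

Put $x^i=\Gamma^iD^T(C^i)^{-1}z^i$ and $\zeta^i=\sigma(C^i)^{-1}z^i$. As in (5),
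$$z^i=Dx^i+\sigma\zeta^i,\qquad x^i[m]^2\le R\gamma^i[m],\qquad \|\zeta^i\|^2\le R.\tag{9}$$
Working in a semialgebraic chart, shrink the open set so that (7) holds for every entry of $D$, $x^i$ and $\zeta^i$. Fix $p$ in it with the following properties, each of which holds almost everywhere:

- any $2s$ columns of $D^*$ are independent;
- all coefficients on the supports are nonzero;
- $\Phi$ is an immersion at $p$, also after deleting any one sample.

Let $\mathcal T$ be the image of $d\Phi_p$. Its dimension is $M(N-1)+Ls$.

*Step 1: eigenvalues.* Differentiate the identity in (9) in a tangent direction $\dot p$:
$$\dot z^i=\dot Dx^i+u^i,\qquad u^i=D\dot x^i+\sigma\dot\zeta^i.\tag{10}$$
Here $\dot d^m\perp d^m$ and $\|\dot D\|=O(\|\dot p\|)$. The factorization $C^i=[D(\Gamma^i)^{1/2}\ \ \sigma I][D(\Gamma^i)^{1/2}\ \ \sigma I]^T$, together with (7) and (9), gives
$$(u^i)^T(C^i)^{-1}u^i\le\sum_m\dot x^i[m]^2/\gamma^i[m]+\|\dot\zeta^i\|^2=O(\|\dot p\|^2)=O(\|\dot Z\|^2).\tag{11}$$

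The linear map $\dot Z\mapsto\dot D$ on $\mathcal T$ takes values in a space of dimension $M(N-1)$. Its kernel therefore has dimension at least $Ls$, and on the kernel $u^i=\dot z^i$.

By (11) and the min-max principle, $\operatorname{diag}(C^1,\dots,C^L)$ has at least $Ls$ eigenvalues bounded away from zero. All its eigenvalues are at least $\sigma^2$. The determinant bound in (8) then forces the largest $Ls$ eigenvalues to be bounded and the others to be $O(\sigma^2)$.

In particular, $\gamma^i$ and $x^i$ are bounded. Bounded semialgebraic functions of $\sigma$ converge as $\sigma\to0$, and we mark their limits with a bar. Let $\mathcal V^i$ be the range of $\bar C^i$. Then
$$Z=\bar D\bar X,\qquad \sum_i\dim\mathcal V^i=Ls,\qquad \bar x^i[m]\ne0\ \Rightarrow\ \bar\gamma^i[m]>0\ \Rightarrow\ \bar d^m\in\mathcal V^i.$$

*Step 2: subspaces.* Consider the linear map
$$\Lambda(E,G)=E\bar X+G,\qquad e^m\perp\bar d^m,\quad g^i\in\mathcal V^i.$$
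Letting $\sigma\to0$ in (10) and (11) shows that its image contains $\mathcal T$. Its domain has the same dimension as $\mathcal T$. Hence $\Lambda$ is injective, with image exactly $\mathcal T$.

Take $u\in\mathcal V^i$. The matrix with $i$-th column $u$ and all other columns zero lies in $\mathcal T$. So it equals $E^*X^*+D^*\dot X^*$ for a tangent vector $(E^*,\dot X^*)$ at $p$. Rigidity without sample $i$ gives $E^*=0$, and so $u\in\mathcal U^i$. Comparing total dimensions gives $\mathcal V^i=\mathcal U^i$ for all $i$.

*Step 3: atoms.* Let $I_m=\{i:\bar x^i[m]\ne0\}$. The space $\bigcap_{i\in I_m}\mathcal U^i$, read as $\mathbb R^N$ if $I_m$ is empty, contains $\bar d^m$.

Suppose it also contains a nonzero $v\perp\bar d^m$. Let $E$ have $m$-th column $v$ and all other columns zero. Then $(E,-E\bar X)\in\ker\Lambda$, contradicting injectivity. So $I_m$ is nonempty, and the intersection is the line through $\bar d^m$.

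Because any $2s$ true atoms are independent, this intersection is spanned by the true atoms indexed by $\bigcap_{i\in I_m}S_i$. Hence $\bar d^m=\pm d^{*\pi(m)}$, where $\pi(m)\in S_i$ for all $i\in I_m$.

Expand $z^i=\bar D\bar x^i$ in the basis $D_{S_i}^*$. All true coefficients are nonzero, so the image of $\pi$ contains $S_i$. Rigid supports cover $[M]$, so $\pi$ is a permutation. After relabeling, $\bar D=D^*$ and $\bar X=X^*$, and $\bar\gamma^i[m]>0$ for $m\in S_i$.

*Step 4: rates.* Let $\Pi^i$ be the projector onto the eigenvectors of the $N-s$ smallest eigenvalues of $C^i$. Then $\Pi^i\to O^i(O^i)^T$, and
$$\gamma^i[m]\,\|\Pi^id^m\|^2\le\|\Pi^iC^i\Pi^i\|=O(\sigma^2).$$
For $m\notin S_i$, the limit of $\|\Pi^id^m\|$ is positive. Thus $\gamma^i[m]=O(\sigma^2)$, and $x^i[m]=O(\sigma)$ by (9).

Let $X^\circ$ be $X$ with these entries set to zero. Then $(D,X^\circ)\to p$ in $\mathcal P_N$, and $DX^\circ=Z+O(\sigma)$. Since $\Phi$ is an immersion at $p$, it follows that $\|D-D^*\|_F=O(\sigma)$. So $k$ stays bounded, a contradiction. ∎

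*Proof of Theorem 2.* Assumption 1 holds for some $\kappa$ whenever every modality has the three generic properties listed in the proof of Lemma 4. Let $f_j$ be the part of $f$ belonging to modality $j$, and put $\phi_j=f_j-L(N_j-s)\log\sigma_j^2$.

Suppose that $\phi_j\le A'$ for a constant $A'$, and drop the index $j$. Let $q=\sum_i(y^i)^T(C^i)^{-1}y^i$. Since $C^i\succeq\sigma^2I$, we have $q\le A'+Ls\log\sigma^{-2}$.

Multiply $\sigma^2$ and all variances by $1+q$, and mark the results with a tilde. Then $\tilde\sigma\to0$ uniformly as $\sigma\to0$. Using $\|V\|_F\le\sigma$,
$$\prod_i\det\tilde C^i\le(1+q)^{Ls}e^{A'-q}\,\tilde\sigma^{2L(N-s)},\qquad (z^i)^T(\tilde C^i)^{-1}z^i\le\frac{(\sqrt q+1)^2}{1+q}\le2.\tag{12}$$
The factor $(1+q)^{Ls}e^{-q}$ is bounded, so Lemma 4 applies.

In the resulting box, each $\tilde C^i$ has $s$ eigenvalues bounded away from zero. The product in (12) is therefore at least a positive constant times $\tilde\sigma^{2L(N-s)}$, which bounds $q$. Undoing the scaling, modality $j$ satisfies the inequalities of some $\mathcal B(K)$ after relabeling, and $\phi_j$ is bounded below. Taking $A'=0$ shows that $\phi_j$ is bounded below over all $\theta$ with unit atoms, for small $\sigma_j$.

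Lemma 1 gives $f(\theta^*,\sigma)=f_0(\sigma)+O(\eta)$. By its proof, $f_0$ differs from $\sum_jL(N_j-s)\log\sigma_j^2$ by a constant. The hypothesis of the theorem thus bounds $\sum_j\phi_j$ from above, and hence each $\phi_j$. So every modality satisfies the box inequalities after its own relabeling, with a common $K$.

These relabelings use the same permutation. In every modality, atom $m$ is matched to a true atom that occurs in exactly the samples $\{i:\gamma^i[m]\ge1/K\}$. Two true atoms cannot occur in the same set of samples, since moving one toward the other would violate Assumption 1(c).

So one relabeling of $\theta$ lies in $\mathcal B(K)$, and it is aligned for small $\eta$. Lemma 1 gives
$$h\le f(\theta,\sigma)-f(\theta^*,\sigma)+O(\eta)\le A+\varepsilon.\qquad∎$$

For Corollary 2, note that $\inf_\theta f\le f(\theta^*,\sigma^0)$. Apply Theorem 2 with $\varepsilon=1$, and then Theorem 1 with $\Delta=A+1$. ∎

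### E. Proof of Proposition 1

We use cyclic windows, as in [8]. Include the support $\{a,\dots,a+s-1\}$, taken modulo $M$, with multiplicity
$$\lfloor aL_0/M\rfloor-\lfloor(a-1)L_0/M\rfloor\ge1.$$
Any $N-s$ consecutive windows then carry at least $N-1$ samples.

Let $I$ be a cyclic interval of $N-1$ atoms, numbered $1,\dots,N-1$. It contains $N-s$ consecutive windows. Choose $N-1$ of their samples, at least one per window, and order them by window. If the $n$-th sample starts at $a$, then $a\le n\le a+s-1$, so it uses atom $n$. The square coefficient matrix of these samples is therefore invertible for almost all coefficients.

Suppose that $Ex_j^{*i}\in\mathcal U_j^i$ for all $i$. By this invertibility, $e^m$ lies in the span of the true atoms in $I$ whenever $m\in I$. Intersect these spans successively, sliding $I$ across $m$. Each intersection involves at most $N$ atoms, which are independent, so the final intersection is the line through $d_j^{*m}$.

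This proves part (c) of Assumption 1. Part (b) holds because $s+1\le N$, and part (a) holds almost everywhere.

If $L<L_0$, then $\dim\mathcal P_N>NL$. The map $\Phi$ has locally constant rank almost everywhere, so its fibers there have positive dimension. The dictionary varies along these fibers, because a dictionary with independent $D_{S_i}$ and the data together determine the codes. ∎

### F. Proof of Proposition 2

*Part 1.* Mark a uniformly random element of each support. For $m\ne m'$, a support is marked $m$ and omits $m'$ with probability
$$\frac{M-s}{M(M-1)}\ge\frac1{2M}.$$
With the stated probability, each half of the list contains such a support for every ordered pair $(m,m')$.

Take any $D$ in which every $2s$ columns are independent, and let $x^i$ be the coordinate vector of the mark. Suppose $Ex^i\in\mathcal U^i$ for all $i$ in one half. Then $e^m$ lies in the intersection of the spans marked $m$, which is the line through $d^m$. So each half is rigid, and the whole list is redundantly rigid.

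*Part 2.* Fix a modality. Let $S\cap S'=\{m\}$ and $e\perp d^{*m}$. Project the other atoms of $S\cup S'$ onto $(d^{*m})^\perp$. Their Gram matrix is a Schur complement, so its condition number is at most $\beta$.

By Wielandt's inequality [16], the cosine of the angle between the two projected spans is at most $(\beta-1)/(\beta+1)$. With $O_S$ and $O_{S'}$ the corresponding complement bases,
$$\|O_S^Te\|^2+\|O_{S'}^Te\|^2\ge\frac2{\beta+1}\|e\|^2\ge\frac{\|e\|^2}\beta.$$
Averaging over such pairs gives $\mathbb E[\|O_S^Te\|^2\mid m\in S]\ge\|e\|^2/(2\beta)$.

For standard Gaussian $x_S$, rotational invariance and Markov's inequality give
$$\mathbb E\big[x_Sx_S^T\mathbf 1\{\|x\|^2\le6s\}\big]=\Pr(\chi^2_{s+2}\le6s)\,I\succeq I/2.$$
Consider the quadratic form $E\mapsto\|O_S^TEx\|^2\mathbf 1\{\|x\|^2\le6s\}$ on the space in Assumption 1(c). It has norm at most $6s$, and its mean has least eigenvalue at least $s/(4\beta M)$.

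We apply the matrix Chernoff bound [17]. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. If the mean of the sum has least eigenvalue at least $\nu$, then the sum has least eigenvalue at least $\nu/2$, except with probability $de^{-\nu/(8R)}$.

Take $\nu=Ls/(4\beta M)\ge2$, $R=6s$ and $d\le MN_j$. Then (c) holds in all modalities, except with probability $\delta/3$.

For (a), we have $\Pr(\gamma^{*i}[m]<1/\kappa)\le\sqrt{J/\kappa}$ and $\Pr(\gamma^{*i}[m]>\kappa)\le1/\kappa$. A union bound over the $Ls$ entries costs at most $2\delta/3$. Part (b) holds because the relevant singular values are at least $\beta^{-1/2}\ge1/\kappa$. ∎
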